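# MATROID PARITY UNDER LOCAL CONDITIONS: ORACLE LOWER BOUNDS WHEN ALL SMALL MINORS ARE GAMMOIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be a matroid whose $2n$ elements are divided into $n$ pairs, and suppose that $M$ is known only through an independence or rank oracle. The matroid parity problem asks for a largest independent union of pairs. Call $M$ a *$t$-local gammoid* if each of its minors with at most $t$ elements is a gammoid. In particular, each such minor is representable over the rationals.

If $t=o(\log n)$, the parity problem for $t$-local gammoids requires $2^{(1-o(1))n}$ oracle queries, even with randomization. Exhaustive search uses $2^n$. Hence the exponent cannot be lowered in any minor-closed class which contains the gammoids and has finitely many excluded minors. The number of queries remains superpolynomial for $t$ as large as $n/\log n$. For fixed $t$ it remains exponential, with a smaller exponent, when the matroid must also satisfy Ingleton's inequality.

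## 1. PROBLEM DEFINITION

Let $M$ be a matroid on a set $E$ which is partitioned into $n$ pairs of *mates*. A union of pairs is a *parity set*, and the *matroid parity problem* asks for an independent parity set of greatest size. We count the *queries* needed to solve it, where a query returns the rank of one chosen set. Lower bounds for such queries apply also to independence tests.

Lawler [1] introduced the problem and reduced matching and matroid intersection to it. He proposed, for all matroids, a min-max theorem and an algorithm using $O(n^4)$ independence tests. Neither holds in that generality, since Lovász [2] and Jensen and Korte [3] showed that exponentially many tests are needed, even to verify optimality.

Much can be recovered by restricting the matroid. For a gammoid given by its network, the problem reduces to graph matching [4]. For a matroid given by a matrix, Lovász [2] found a polynomial algorithm; see [5] for recent running times. His min-max theorem extends to certain nonlinear geometries [6], [7]. On the other side, Soto [8] showed that the classical hard matroids are strongly base orderable.

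The classical hard matroids fail to be linear for a very small reason. Those which conceal a solution have the eight-element Vámos matroid as a minor, and so they violate Ingleton's inequality [9]. One might hope to restore Lawler's theorems by forbidding such small obstructions. A condition of this kind can suffice. A matroid with no $U_{2,4}$ minor is binary, its matrix can be read from the fundamental circuits of a base, and Lovász's algorithm applies.

We show that no such condition suffices if it admits all gammoids. Say that $M$ is a *$t$-local gammoid* if every minor of $M$ with at most $t$ elements is a gammoid. The minors need not respect the pairing. We prove the following bounds for randomized algorithms.

(1.1) If $t=o(\log n)$, then $t$-local gammoids require $2^{(1-o(1))n}$ queries. This matches exhaustive search in the exponent (Theorem 6.2).

(1.2) If $t\ge\log n$ and $n/t$ exceeds an absolute constant, they require $(n/t)^{\Omega(n/t)}$ queries (Theorem 6.2).

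(1.3) For fixed $t$, the $t$-local gammoids which satisfy Ingleton's inequality require exponentially many queries (Theorem 6.4).

The same bounds hold for certificates of optimality. We know of no earlier superpolynomial bound for matroids with no Vámos minor, or for matroids which satisfy Ingleton's inequality.

The device of concealing a solution by relaxing a circuit-hyperplane is that of [2], [3]. The closest precedent for our use of it is due to Mayhew, Newman and Whittle [10]. In studying axioms for representability, they used matroids in which one relaxation destroys representability and a second restores it. We construct two gammoids which differ exactly in their parity bases. The first has none. Those of the second are very numerous, yet so far apart that no small minor sees two of them.

The following facts about gammoids and relaxations are standard [11].

Consider a directed network with one source, a set $E$ of sinks, and integer capacities on its links and nodes. Call $Z\subseteq E$ independent if some flow delivers one unit to each sink in $Z$. The matroids obtained in this way are the *gammoids*. They are the minors of transversal matroids, and they are representable over every infinite field.

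Let $M$ have rank $r$, with $0<r<|E|$. An $r$-element set $H$ is a *circuit-hyperplane* if it is not a base, but $H-x+y$ is a base for all $x\in H$ and $y\notin H$. Such a set is both a circuit and a closed set of rank $r-1$. Declaring $H$ to be a base gives another matroid, the *relaxation*. This raises the rank of $H$ by one and changes no other rank.

Graphs may have parallel arcs. Logarithms are to base two.

## 2. TWO GAMMOIDS FROM ONE GRAPH

Let $G$ be a bipartite graph with node classes $L$, $R$ and a set $A$ of $n$ arcs. Let $b$ assign a nonnegative integer to each node. A *factor* is a set $F\subseteq A$ with exactly $b(v)$ arcs at each node $v$. We assume throughout that there are at least two factors. All factors then have the same size
$$k=\sum_{u\in L}b(u)=\sum_{v\in R}b(v),\qquad 0<k<n .$$

For each arc $a$ create two mates $e_a,\bar e_a$, and let $E$ be the set of these $2n$ elements. For $F\subseteq A$, let $\hat F$ be the corresponding parity set. If $F$ is a factor, we call $\hat F$ a *doubled factor*.

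We build a network with source $\sigma$ and sink set $E$, depending on a parameter $\kappa$. Its other nodes are $p$, $q$, the nodes of $G$, and two nodes $a_L,a_R$ of capacity one for each arc $a$. Its links are:

- $\sigma\to p$ of capacity $k$, and $p\to q$ of capacity $\kappa$;
- $q\to u$ of capacity $b(u)$ for $u\in L$, and $\sigma\to v$ of capacity $b(v)$ for $v\in R$;
- $u\to a_L$, $v\to a_R$ and $p\to a_R$, of capacity one, for each arc $a=uv$ with $u\in L$;
- a link of capacity one from each of $a_L,a_R$ to each of $e_a,\bar e_a$.

Let $M^+$ be the gammoid obtained with $\kappa=k$, and $M^-$ the gammoid obtained with $\kappa=k-1$. Denote their rank functions by $r^+$ and $r^-$.

(If the links $p\to a_R$ were removed, and $a_L,a_R$ led only to $e_a,\bar e_a$ respectively, then $M^+$ would be the direct sum which Lawler's reduction assigns to the factor problem. The links $p\to a_R$ turn this sum into a free product, in the sense of Crapo and Schmitt [12]. The remaining links make mates interchangeable.)

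At most $2k$ units can leave the source. A set $Z$ of $2k$ elements is independent if and only if there are sets $P,S\subseteq A$ such that:

(2.1) each arc lies in as many of $P,S$ as it has elements in $Z$;

(2.2) $P$ has at most $b(u)$ arcs at each $u\in L$, and $S$ has at least $b(v)$ arcs at each $v\in R$;

(2.3) $|P|\le\kappa$.

Indeed, an integral flow of value $2k$ saturates every link out of $\sigma$. Take $P$ and $S$ to be the arcs for which $a_L$ and $a_R$, respectively, carry flow. Conversely, given $P$ and $S$, feed $P$ through $q$, and feed $b(v)$ arcs of $S$ from each $v\in R$. The remaining $|S|-k=k-|P|$ arcs of $S$ are fed directly from $p$.

**Theorem 2.1**

Both $M^+$ and $M^-$ have rank $2k$, and $M^-$ has no parity base. The bases of $M^+$ are the bases of $M^-$ together with the doubled factors. Each doubled factor is a circuit-hyperplane of $M^-$.

Proof:

Let $Z$ be a parity set with $2k$ elements. Condition (2.1) forces $P=S$ and $|P|=k$, and (2.2) then says that $P$ is a factor. Thus $Z$ is dependent in $M^-$, and it is independent in $M^+$ exactly when it is a doubled factor.

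Next let $Z$ be a $2k$-element independent set of $M^+$ which is not a parity set, and choose $P,S$ for it. If $|P|<k$, then $Z$ is independent in $M^-$. Otherwise $|P|=|S|=k$ and $P\ne S$. Move an arc of $P-S$ from $P$ to $S$. This preserves (2.1) and (2.2), so again $Z$ is independent in $M^-$. Conversely, every independent set of $M^-$ is independent in $M^+$.

Finally, let $F$ be a factor. Let $x\in\hat F$ and $y\notin\hat F$ be elements of arcs $a$ and $a'$. The choice $P=F-a$, $S=F+a'$ shows that $\hat F-x+y$ is independent in $M^-$. Hence both matroids have rank $2k$, and $\hat F$ is a circuit-hyperplane of $M^-$. ∎

## 3. SMALL MINORS

Let $\mathcal F$ be any family of factors. Starting with $M^-$, relax the sets $\hat F$, $F\in\mathcal F$, one at a time. Each unrelaxed doubled factor remains a circuit-hyperplane, since it is still not a base and its single exchanges are still bases. We obtain a matroid $M(\mathcal F)$ whose parity bases are exactly the relaxed sets. By Theorem 2.1, relaxing all doubled factors gives $M^+$. The rank function $\rho$ of $M(\mathcal F)$ therefore satisfies:

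(3.1) $\rho=r^-$, except that $\rho$ is greater by one on the relaxed doubled factors;

(3.2) $\rho=r^+$, except that $\rho$ is less by one on the unrelaxed doubled factors.

**Theorem 3.1**

If $G$ has girth at least $g$, then for every $\mathcal F$, every minor of $M(\mathcal F)$ with fewer than $2g$ elements is a gammoid.

Proof:

The symmetric difference of two distinct factors has even degree at every node, so it contains a cycle. Hence two doubled factors differ in at least $2g$ elements.

Consider a minor on a set $T$, with $|T|<2g$, obtained by contracting a set $C$ and deleting the rest. Its rank function is determined by the values $\rho(C\cup X)$ for $X\subseteq T$. At most one of the sets $C\cup X$ is a doubled factor. If there is one and it is relaxed, then by (3.2) the minor equals the corresponding minor of $M^+$. Otherwise, by (3.1), it equals the corresponding minor of $M^-$. In either case it is a gammoid. ∎

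When $G$ consists of $n$ parallel arcs, $M^+$ is uniform, and we recover the classical hard matroids in the form given in [8]. They are thus the case of girth two.

## 4. GRAPHS WITH MANY FACTORS

Large girth costs little in the number of factors. We use a familiar greedy construction, in the manner of Erdős and Sachs [13], and choose $b$ afterwards.

**Lemma 4.1**

Let $d\ge64$, $g\ge2$ and $n\ge d^g$ be integers. There is a bipartite graph with $n$ arcs and girth at least $g$ which, for some $b$, has at least
$$2^{\,n(1-5\log(d+1)/d)}\ \ge\ 2^{n/2}$$
factors.

Proof:

Start with $m=\lceil 2n/d\rceil$ nodes in each class and no arcs. Repeatedly join a node of $L$ to a node of $R$, provided that both have degree less than $d$ and their distance is at least $g-1$. No cycle shorter than $g$ is created.

Suppose that no arc can be added. If every node of $L$ has degree $d$, there are $dm\ge 2n$ arcs. Otherwise some $u\in L$ has smaller degree. Every node of $R$ with degree less than $d$ is then within distance $g-2$ of $u$, and there are fewer than $d^{g-1}$ such nodes. So there are at least $d(m-d^{g-1})\ge n$ arcs. We may therefore stop the process at exactly $n$ arcs.

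The graph has $2m\le 5n/d$ nodes, so its $2^n$ sets of arcs have at most $(d+1)^{5n/d}$ different degree functions. Let $b$ be the most frequent one. The last inequality holds because $5\log(d+1)/d<1/2$ for $d\ge64$. ∎

**Lemma 4.2**

Let $\log n\le t\le 2^{-36}n$, and put $x=n/t$. There is a bipartite graph with $n$ arcs and girth at least $t$ which, for some $b$, has at least $x^{x/84}$ factors.

Proof:

Put $g=\lfloor(\log x)/6\rfloor$. Then $6\le g\le t$ and $g\ge(\log x)/7$. Let $\ell$ be the least odd integer not less than $t/g$, so that $\ell\le 3t/g$. Then
$$n_0=\lfloor n/\ell\rfloor\ \ge\ xg/6\ \ge\ x\ \ge\ 64^g .$$
Lemma 4.1 gives a graph with $n_0$ arcs, girth at least $g$, and at least $2^{n_0/2}\ge x^{x/84}$ factors.

Replace each arc by a path of $\ell$ arcs, with $b=1$ at the new nodes. The result is bipartite and has girth at least $\ell g\ge t$. A factor uses alternate arcs of each path, and hence both end arcs or neither. So the number of factors is unchanged. Finally add isolated arcs, with $b=0$ at their ends, until there are $n$ arcs. ∎

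## 5. INGLETON'S INEQUALITY

For sets $X_1,\dots,X_4\subseteq E$, write $X_{12}=X_1\cup X_2$, $\rho_{12}=\rho(X_{12})$, and so on. *Ingleton's inequality* states that
$$\Delta=\rho_{12}+\rho_{13}+\rho_{14}+\rho_{23}+\rho_{24}-\rho_1-\rho_2-\rho_{34}-\rho_{123}-\rho_{124}\ \ge\ 0 .$$
It holds in every representable matroid [9]. The four sets may be large, so Theorem 3.1 does not establish it for $M(\mathcal F)$. We obtain it from a parity condition on the cycles of $G$.

In this section, $G$ is a disjoint union of $m$ cycles with $2s$ arcs each, and $b=1$ everywhere. Thus $k=ms$, $n=2ms$, and the factors are the $2^m$ perfect matchings.

The two arcs at a node carry four elements. Let $\alpha(Z)$ count the nodes of $L$ with all four elements in $Z$. Let $\beta(Z)$ count the nodes of $R$ with no element in $Z$. Put
$$f(Z)=|Z|-\alpha(Z),\qquad h(Z)=2k-\beta(Z).$$

**Lemma 5.1**

For every $Z\subseteq E$, $\;r^+(Z)=\min\{f(Z),h(Z)\}$.

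Proof:

By (2.1) and (2.2), a base has at most three elements at each node of $L$, and at least one at each node of $R$. So it meets $Z$ in at most $\min\{f(Z),h(Z)\}$ elements.

For the converse, let $T$ be the set of arcs with an element in $Z$, and $D$ the set of arcs with two, so that $|T|+|D|=|Z|$. Choose $P\subseteq D$ with one arc at each node of $L$ met by $D$. Choose $S\subseteq T$ with one arc at each node of $R$ met by $T$. Then $|P|=|D|-\alpha(Z)$ and $|S|=k-\beta(Z)$.

Feed the nodes $a_R$, $a\in S$, from $R$. From $p$ we can feed a further $\min\{k,\ |P|+|T|-|S|\}$ of the nodes $a_L$, $a\in P$, and $a_R$, $a\in T-S$. All these units can be delivered to distinct elements of $Z$, and their number is $\min\{h(Z),f(Z)\}$. ∎

**Theorem 5.2**

If $s\ge3$ is odd, then $M(\mathcal F)$ satisfies Ingleton's inequality for every family $\mathcal F$ of perfect matchings.

Proof:

Suppose that $\Delta<0$. We first make the sets disjoint outside a common part, as in [14]. If an element lies in two of the sets, add it to all four. Up to symmetry there are three possibilities.

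- It lies in $X_1$ and $X_2$. Then only the term $\rho_{34}$ can change.
- It lies in $X_3$ and $X_4$. Then only $\rho_1,\rho_2,\rho_{12}$ can change, and $\rho_1$ grows at least as much as $\rho_{12}$.
- It lies in $X_1$ and $X_3$. Then only $\rho_2,\rho_{24}$ can change, and $\rho_2$ grows at least as much as $\rho_{24}$.

In no case does $\Delta$ increase. So we may assume that $X_i=W\cup Y_i$, where $W,Y_1,\dots,Y_4$ are disjoint.

Put $X_\emptyset=W$ and
$$[i,j\,|\,J]=\rho_{iJ}+\rho_{jJ}-\rho_{ijJ}-\rho_J ,$$
omitting $J$ when it is empty. These quantities are nonnegative integers. We use three identities due to Matúš and Studený [15], each of which is checked by expansion:
$$\Delta=[1,2\,|\,3]+[1,2\,|\,4]+[3,4]-[1,2],\tag{5.1}$$
$$\Delta=[3,4\,|\,1]+[3,4\,|\,2]+[1,2\,|\,34]-[3,4\,|\,12],\tag{5.2}$$
$$\Delta=[3,4\,|\,2]+[2,4\,|\,1]+[1,2\,|\,34]-[2,4\,|\,13].\tag{5.3}$$

The gammoid $M^-$ satisfies the inequality. By (3.1), one of $X_1,X_2,X_{34},X_{123},X_{124}$ is therefore a relaxed doubled factor, and so a base. If $X_{123}$ or $X_{124}$ is a base, then $[1,2]=0$, contrary to (5.1). If $X_1$ or $X_2$ is a base, then $[3,4\,|\,12]=0$, contrary to (5.2). Hence $X_{34}=\hat F$ for some $F\in\mathcal F$.

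The gammoid $M^+$ also satisfies the inequality. By (3.2), one of $X_{12},X_{13},X_{14},X_{23},X_{24}$ equals $\hat F'$ for a factor $F'\notin\mathcal F$. This set is a circuit-hyperplane. In each case below, $K$ denotes the union of the cycles on which $F$ and $F'$ differ, and $j\ge3$ is the number of arcs of $F$ in $K$.

*Case 1:* One of $X_{13},X_{14},X_{23},X_{24}$ is an unrelaxed doubled factor.

By symmetry, take $X_{13}=\hat F'$. Then $Y_1=\hat F'-\hat F$ and $Y_4=\hat F-\hat F'$. Each is a doubled perfect matching of $K$, and $X_{23}$ has no element on $K$.

Since $\rho_{13}=2k-1$, we have $[2,4\,|\,13]\le1$. By (5.3), equality holds, so that $Y_2$ is nonempty, and
$$[3,4\,|\,2]=[2,4\,|\,1]=0 .$$

Let $\tau\ge1$ be the number of arcs with an element in $Y_2$. These arcs lie outside $F$ and outside $K$. Now $X_{23}=(\hat F-Y_4)\cup Y_2$, and each of the $\tau$ arcs contributes exactly one to $f$. Hence
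$$f(X_{23})=2k-2j+\tau,\qquad h(X_{23})=2k-j .$$
The set $X_{23}$ is not a doubled factor, so Lemma 5.1 gives its rank. From $[3,4\,|\,2]=0$ and $\rho_{234}=2k$ we obtain
$$\rho_{24}-\rho_2=2k-\rho_{23}=\max\{2j-\tau,\ j\}<2j .\tag{5.4}$$

Suppose that $X_{24}$ were a doubled factor. That factor would differ from $F$ on a whole cycle, so $\tau\ge s\ge3$. But also $\rho_{24}-\rho_2\ge(2k-1)-(2k-2j)=2j-1$, contrary to (5.4). So $X_{24}$ is not a doubled factor. Neither is $X_{12}$, which differs from it only in the choice of matching on $K$. Lemma 5.1 gives the ranks of both.

By (5.4), $f(X_{24})=f(X_2)+2j\ge\rho_2+2j>\rho_{24}$. Hence $\rho_{24}=h(X_{24})$. The sets $X_{12}$ and $X_{24}$ have the same value of $f$ and the same value of $h$, so
$$\rho_{12}=h(X_{24})=h(X_{124})\ge\rho_{124}.$$
Together with $[2,4\,|\,1]=0$, this gives $\rho_{14}=\rho_1$. Thus $X_1$ spans the nonempty set $Y_4$. But $X_1$ is contained in the closed set $\hat F'$, which is disjoint from $Y_4$. This is a contradiction.

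*Case 2:* None of $X_{13},X_{14},X_{23},X_{24}$ is an unrelaxed doubled factor.

Lemma 5.1 gives the ranks of these four sets, and $X_{12}=\hat F'$. Now
$$Y_1\cup Y_2=\hat F'-\hat F,\qquad Y_3\cup Y_4=\hat F-\hat F',$$
and $W$ consists of the $w=2k-2j$ elements of $\hat F$ outside $K$. Write $y_i=|Y_i|$, so that $y_1+y_2=y_3+y_4=2j$.

Since $X_{12}$ is a circuit-hyperplane, $[1,2]\le1$ and $[3,4\,|\,12]\le1$. By (5.1) and (5.2), both equal one, and the other six terms on the right sides vanish. In particular, every $Y_i$ is nonempty. Each $X_i$ is therefore independent, and the union of any three is spanning. Four of the vanishing terms give
$$\begin{aligned}\rho_{13}+\rho_{14}&=2k+w+y_1,&\qquad \rho_{23}+\rho_{24}&=2k+w+y_2,\\ \rho_{13}+\rho_{23}&=2k+w+y_3,&\qquad \rho_{14}+\rho_{24}&=2k+w+y_4.\end{aligned}\tag{5.5}$$

For the four sets in (5.5), only nodes of $K$ contribute to $\alpha$ or $\beta$. Each such node meets one arc of $F$ and one arc of $F'$. Label each of the four sets by one of the functions $f,h$ which attains its rank. We claim that the two sets in any equation of (5.5) have different labels.

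Consider the first equation. If both labels are $f$, it reads
$$\alpha(X_{13})+\alpha(X_{14})=y_1 .$$
No node is counted twice, and each node counted has both elements of its $F'$-arc in $Y_1$. So the left side is at most $y_1/2$, which is impossible. If both labels are $h$, the equation reads
$$\beta(X_{13})+\beta(X_{14})=y_2 .$$
Again no node is counted twice, and each node counted has both elements of its $F'$-arc in $Y_2$. This too is impossible. The same count applies to the second equation, and to the last two with $F$ in place of $F'$.

After interchanging the indices 3 and 4 if necessary, $X_{13},X_{24}$ have label $f$, and $X_{14},X_{23}$ have label $h$. The first two equations of (5.5) become
$$\alpha(X_{13})+\beta(X_{14})=y_3,\qquad \alpha(X_{24})+\beta(X_{23})=y_4 .$$

A node counted in the first of these has both elements of its $F$-arc in $Y_3$. So each term is at most $y_3/2$, and both must equal $y_3/2$. It follows that $Y_3$ is a parity set. Moreover, each of its arcs meets an arc wholly in $Y_1$ at its end in $L$, and an arc wholly in $Y_2$ at its end in $R$. The second equation gives the same conclusion for $Y_4$, with $Y_1$ and $Y_2$ interchanged.

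Thus every arc of $F$ in $K$ lies between an arc of $Y_1$ and an arc of $Y_2$. The $s$ arcs of $F'$ around a cycle of $K$ must then belong alternately to $Y_1$ and $Y_2$. This is impossible, because $s$ is odd. ∎

## 6. COMPLEXITY OF THE PARITY PROBLEM

An algorithm *solves* the parity problem for a class of matroids if, on each member with each pairing, it returns an optimal parity set with probability at least $2/3$. The class *requires $N$ queries* at size $n$ if every such algorithm makes at least $N$ queries, in expectation, on some instance with $n$ pairs. A *certificate* for an instance is a list of its rank values such that no member of the class with the same pairs and those values has a larger optimum.

**Lemma 6.1**

Suppose that $G$ has $\Phi$ factors. A class which contains $M^-$ and every $M(\{F\})$ requires $\Phi/3$ queries. Every certificate for $M^-$ in this class has at least $\Phi$ entries.

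Proof:

The matroid $M(\{F\})$ has a parity base, and $M^-$ has none. By (3.1), their ranks differ only at $\hat F$. So a certificate must list every doubled factor.

Run an algorithm on both matroids with the same random choices. With probability at least $1/3$ both answers are correct, and hence different. This can happen only if the run on $M^-$ queries $\hat F$. Summing over $F$ gives the bound. ∎

**Theorem 6.2**

Let $t\ge2$, and consider the parity problem for $t$-local gammoids with $n$ pairs.

(a) If $d=\lfloor n^{1/t}\rfloor\ge64$, it requires $\tfrac13\,2^{\,n(1-5\log(d+1)/d)}$ queries. For $t=o(\log n)$ this is $2^{(1-o(1))n}$.

(b) If $\log n\le t\le2^{-36}n$, it requires $\tfrac13\,(n/t)^{n/(84t)}$ queries. For $t=\lfloor n/\log n\rfloor$ this is $n^{\Omega(\log\log n)}$.

The same lower bounds hold for the worst-case length of a certificate.

Proof:

For (a), take the graph of Lemma 4.1 with $g=t$. For (b), take the graph of Lemma 4.2. By Theorem 3.1, all the matroids $M(\mathcal F)$ are $t$-local gammoids, so Lemma 6.1 applies. If $t=o(\log n)$, then $d\to\infty$, which gives the asymptotic form of (a). ∎

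**Corollary 6.3**

Let $\mathcal C$ be a minor-closed class which contains all transversal matroids and has finitely many excluded minors. Then the query complexity of the parity problem for $\mathcal C$, deterministic or randomized, is $2^{(1-o(1))n}$. So is the worst-case length of a shortest certificate.

Proof:

The class contains all gammoids, so none of its excluded minors is a gammoid. Let $t\ge2$ bound their numbers of elements. Then $\mathcal C$ contains every $t$-local gammoid, and Theorem 6.2(a) gives the lower bounds. Testing all $2^n$ parity sets gives the upper bounds. ∎

In particular, excluding any finite list of matroids which are not representable over the rationals leaves the exponent unchanged. Nor can such a class have a min-max theorem whose dual solutions are verified by polynomially many rank evaluations, as the parity coverings of [1] would be.

**Theorem 6.4**

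Let $s\ge3$ be odd, and let $n$ be a multiple of $2s$. The parity problem for $(4s-1)$-local gammoids which satisfy Ingleton's inequality requires $\tfrac13\,2^{n/(2s)}$ queries, and some instance has no certificate with fewer than $2^{n/(2s)}$ entries. For fixed $s$, the problem is NP-hard when such a matroid is given by a polynomial-time rank subroutine.

Proof:

Take the graph of Section 5, with $m=n/(2s)$. It has girth $2s$ and $2^m$ factors. By Theorems 3.1 and 5.2, every $M(\mathcal F)$ belongs to the class, so Lemma 6.1 applies.

Given a Boolean formula in $m$ variables, identify the two perfect matchings of the $i$th cycle with the two values of the $i$th variable. Let $\mathcal F$ be the family of satisfying assignments. By (3.2) and Lemma 5.1, ranks in $M(\mathcal F)$ can be computed in polynomial time. A parity base exists if and only if the formula is satisfiable. ∎

Two questions remain. We have no matching upper bound in the range of Theorem 6.2(b). We also do not know whether some finite list of linear rank inequalities, valid for all representable matroids and involving more than four sets, would permit a polynomial number of queries.
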